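# Sharp Oracle Inequalities for Inverse Problems in an Arbitrary Basis: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Af$ in Gaussian white noise and expand $f$ in an orthonormal basis that need not be related to $A$. We determine when an estimator can do asymptotically as well as the best monotone filter in this basis. For every bounded injective operator and every basis, the answer is given by one number $\kappa\in[0,1]$. A sharp oracle inequality is possible if and only if $\kappa=0$. An inequality with a finite leading constant is possible if and only if $\kappa<1$, and the best constant is of order $1/(1-\kappa)$. The sharp inequality is obtained with a blockwise Stein's rule and a new inversion step, which needs no singular value decomposition, near-diagonal structure or Galerkin stability. We also treat non-monotone families of filters and noise in the operator.

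*Key words:* blockwise Stein's rule, correlated noise, monotone oracle, oracle inequalities, statistical inverse problem.

*Mathematics Subject Classification:* 62G05, 62G20.

## 1. Introduction

Let $H$ and $K$ be real separable Hilbert spaces, with $\dim H=\infty$, and let $A:H\to K$ be bounded and injective. We wish to recover $f\in H$ from

$$Y=Af+\varepsilon\xi, \tag{1.1}$$

where $\xi$ is a Gaussian white noise on $K$ and $\varepsilon>0$ is known.

Fix an orthonormal basis $(\phi_k)_{k\ge1}$ suited to $f$, and write $\theta_k=\langle f,\phi_k\rangle$. Suppose for the moment that $\phi_k=A^*u_k$, with $u_k$ of minimal norm. Then $y_k=\langle Y,u_k\rangle$ has mean $\theta_k$ and variance $\varepsilon^2v_k$, where $v_k=\|u_k\|^2$. The $y_k$ are in general correlated. For a filter $\lambda=(\lambda_k)$ with values in $[0,1]$, the estimator $\sum\lambda_ky_k\phi_k$ has risk

$$R_\varepsilon(\lambda,f)=\sum_k(1-\lambda_k)^2\theta_k^2+\varepsilon^2\sum_kv_k\lambda_k^2. \tag{1.2}$$

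Let $R_\varepsilon(f)$ be its infimum over the set $\Lambda_{\rm mon}$ of non-increasing, finitely supported filters. Allowing infinite support does not change this infimum. The adaptation problem is to find an estimator $f^\star$ such that

$$\mathbb E_f\|f^\star-f\|^2\le(1+o(1))R_\varepsilon(f),\qquad\varepsilon\to0, \tag{1.3}$$

for every $f$ in the set $H_\infty$ of vectors with infinitely many non-zero coefficients.

When $(\phi_k)$ comes from the singular value decomposition (SVD) and $v_k$ grows polynomially, Cavalier and Tsybakov [9] solved this problem with the penalized blockwise Stein's rule. See also Cavalier *et al.* [7], Marteau [19] and, for noisy singular values, Cavalier and Hengartner [8]. For exponentially growing variances, Tsybakov [25] showed that adaptation can cost a logarithmic factor.

The SVD basis, however, is dictated by $A$ and may represent $f$ poorly. For other bases, rates of convergence were obtained by Donoho [12], Efromovich and Koltchinskii [13] and Hoffmann and Reiss [16]. Marteau [18] asked which assumptions on the matrix of $A$ lead to the sharp statement (1.3). He obtained sharp inequalities when the variances are polynomial, the inverse Galerkin matrices are nearly diagonal, and the Galerkin projection error operators tend to zero. He suggested that near-diagonality may be the price of the blockwise approach.

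Later results allow a general noise covariance. Their remainders involve either its operator norm (Dalalyan and Salmon [10], Spokoiny and Willrich [23]) or a logarithmic multiple of the variance (Abramovich *et al.* [1]). These give sufficient conditions only. We know of no earlier characterization of (1.3) for non-diagonal problems.

This paper gives one. Let $P_n$ be the orthogonal projection onto $H_n=\mathrm{span}(\phi_1,\dots,\phi_n)$. Put $V_n=v_1+\dots+v_n$ and

$$\kappa=\limsup_{n\to\infty}\ \sup_{h\ne0}\ \frac{\|P_nh\|^2}{\|h\|^2+\dfrac{V_n}{\log V_n}\|Ah\|^2}. \tag{1.4}$$

We prove that the smallest factor $C^\star\ge1$ which can replace $1$ in (1.3) satisfies

$$\frac1{1-\kappa^2}\le C^\star\le1+c\,\frac{\kappa^{1/5}}{1-\kappa}.$$

Throughout, $c$ denotes an absolute constant that may change from line to line. In particular, **(1.3) is possible if and only if $\kappa=0$.**

If $\kappa>0$, some signals are partly recovered by the oracle but cannot be reliably distinguished from zero. Our result says that this is the only obstacle. The main difficulty is sufficiency. Even when $\kappa=0$, a single direction may carry a fixed share of the noise in $(y_1,\dots,y_n)$, so the usual analysis of Stein's rule does not apply. We therefore replace $A^{-1}$ by an approximate inverse whose noise is well spread at every resolution at once.

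Section 2 constructs the estimator and Section 3 states the main results. Section 4 deals with minimax adaptation and noisy operators, and Section 5 gives examples. The proofs are in Sections 6 and 7.

## 2. Construction of the Estimator

**2.1. Linear estimation.** From now on we do not assume that the $u_k$ exist. Write $\ell(x)=\log(e+x)$, $P_0=0$ and $P_n^\perp=I-P_n$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. For $t\ge0$, set

$$E_t=(I+tA^*A)^{-1},\qquad\Gamma_n(t)=P_nE_tP_n.$$

The Tikhonov estimator $tE_tA^*Y$ has bias $-E_tf$. As $t\to\infty$, the operator $E_t$ decreases strongly to $0$, while $tE_t$ increases. Moreover,

$$(tE_tA^*)(tE_tA^*)^*\le tE_t,\qquad\|\Gamma_n(t)\|=\sup_{h\neq0}\frac{\|P_nh\|^2}{\|h\|^2+t\|Ah\|^2}. \tag{2.1}$$

For $0<\rho<1$, define

$$\tau_n(\rho)=\min\{t:\|\Gamma_n(t)\|\le\rho\}.$$

This is a variant of the sieve measure of ill-posedness of Blundell *et al.* [4], in which $h$ is not required to lie in $H_n$.

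Fix $0<\delta\le10^{-3}$ and set

$$\tau_n=\tau_n(\delta^5),\qquad\nu_n=\max\{\tau_n\operatorname{tr}\Gamma_n(\tau_n),\ \tau_n\ell(\tau_n)\}. \tag{2.2}$$

Both sequences are positive and non-decreasing. Also $\nu_n\ge n\tau_1/(1+\tau_1\|A\|^2)\to\infty$.

**2.2. Approximate inversion.** Round each $\nu_k$ up to an integer power of $1+\delta$. Let $b_1<b_2<\cdots$ be the values obtained, and let $I_j$ be the block of indices rounded to $b_j$. Put

$$n_j=\max I_j,\quad t_j=\tau_{n_j},\quad\bar P_j=P_{n_j},\quad Q_j=\bar P_j-\bar P_{j-1},\quad B_j=t_jE_{t_j}A^*,$$

with $\bar P_0=0$. Starting from $W_0=0$, define $W_j:K\to H_{n_j}$ by

$$\begin{aligned}W_j&=W_{j-1}+Q_jB_j+L_j(\bar P_{j-1}B_j-W_{j-1}),\\ L_j&=Q_jE_{t_j}\bar P_{j-1}\big(\delta^2I-\bar P_{j-1}E_{t_j}\bar P_{j-1}\big)^{-1}.\end{aligned} \tag{2.3}$$

Since $\bar P_{j-1}W_j=W_{j-1}$, these operators form one infinite matrix $W$, with $\bar P_jW=W_j$. We read $WY$ block by block. Lemma 1 shows that $D=I-WA$ has norm at most $\delta$.

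The recursion is a form of the central $H^\infty$ filter [15]. The underlying completion argument is that of Arveson [2] and Parrott [21]. Simultaneous control of the operator and Hilbert–Schmidt norms goes back to Kaftal *et al.* [17]. We prove directly what we need.

**2.3. Blockwise Stein's rule estimator.** Set

$$s_j=\varepsilon^2\|Q_jW\|_2^2,\qquad a_j=\frac{s_j+\delta^2\varepsilon^2b_j}{1-2\delta},\qquad z_j=s_j+2\delta a_j,$$

and define the shrinkage map $\mathcal S$ by

$$Q_j\mathcal S(x)=\frac{(\|Q_jx\|^2-z_j)_+}{(\|Q_jx\|^2-z_j)_++a_j}\,Q_jx.$$

Our estimator is the solution of

$$f^\star=\mathcal S(WY+Df^\star). \tag{2.4}$$

Almost surely, the right-hand side defines a $2\delta$-contraction of $H$ (Section 7.1), so $f^\star$ is obtained by iteration. Iterating a denoiser in this way is the principle of plug-and-play methods [26].

## 3. Main Results

**3.1. Notation and assumptions.** Let $V=(V_n)_{n\ge1}$ be any positive non-decreasing sequence tending to infinity, and put $V_0=0$. Use $v_k=V_k-V_{k-1}$ in (1.2). We write $R^V_\varepsilon$ when the sequence must be specified. Set

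$$T_n=V_n/\ell(V_n),\qquad\kappa_n=\|\Gamma_n(T_n)\|,\qquad\kappa=\limsup_n\kappa_n.$$

By (2.1), this agrees with (1.4). We call $V$ *admissible* if

$$T_n\operatorname{tr}\Gamma_n(T_n)\le(1+o(1))V_n. \tag{3.1}$$

This is no restriction in the situation of Section 1. Indeed, $t\langle E_tA^*u,A^*u\rangle\le\|u\|^2$, so every sequence with $V_n\ge\sum_{k\le n}\|u_k\|^2$ is admissible. Condition (3.1) also covers bases that lie outside the range of $A^*$ (Section 5.4).

Let $C^\star\in[1,\infty]$ be the infimum of the numbers $C\ge1$ for which there exist estimators $\hat f$ and a constant $C_0<\infty$ with

$$\mathbb E_f\|\hat f-f\|^2\le C\,R_\varepsilon(f)+C_0\varepsilon^2\qquad\text{for all }f\in H,\ \varepsilon>0. \tag{3.2}$$

Estimators may be randomized. By convexity of the loss, this gives no advantage.

**3.2. Main result.** The estimator of Section 2 satisfies an oracle inequality with no further assumption on the operator or the basis.

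**Proposition 1.** *For all $f\in H$ and $\varepsilon>0$, the estimator (2.4) satisfies*

$$\mathbb E_f\|f^\star-f\|^2\le(1+c\delta)R^\nu_\varepsilon(f)+\varepsilon^2,$$

*where $\nu$ is defined in (2.2).*

**Theorem 1.** *Let $A$ be bounded and injective, let $(\phi_k)$ be any orthonormal basis, and let $V$ be admissible. Then*

$$\frac1{1-\kappa^2}\le C^\star\le1+c\,\frac{\kappa^{1/5}}{1-\kappa}, \tag{3.3}$$

*with $C^\star=\infty$ if $\kappa=1$. For $1\le C<\infty$, there exist estimators $\hat f_\varepsilon$ with*

$$\limsup_{\varepsilon\to0}\frac{\mathbb E_f\|\hat f_\varepsilon-f\|^2}{R_\varepsilon(f)}\le C\qquad\text{for every }f\in H_\infty \tag{3.4}$$

*if and only if $C\ge C^\star$. Consequently:*

(i) *if $\kappa=0$, then (1.3) can be achieved;*

(ii) *if $0<\kappa<1$, it can be achieved up to a finite factor, but not with factor one;*

(iii) *if $\kappa=1$, it cannot be achieved up to any finite factor.*

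The theorem also identifies the price of adaptation when (1.3) fails. Suppose the true cumulative variances are inflated to a sequence $V$. A sharp inequality is restored exactly when, for every $\rho$, one has $V_n/\log V_n\ge\tau_n(\rho)$ for all large $n$. The estimator (2.4) does not depend on $V$, and it attains all these inequalities up to the factor $1+c\delta$.

**3.3. Other families of filters.** The same type of criterion holds without any ordering. Let $F_\lambda$ be the operator $\phi_k\mapsto\lambda_k\phi_k$, and put

$$v(\lambda)=\sum_kv_k\lambda_k^2,\qquad T(\lambda)=\frac{v(\lambda)}{\ell(v(\lambda))},\qquad\kappa(\lambda)=\|F_\lambda E_{T(\lambda)}F_\lambda\|.$$

**Theorem 2.** *Suppose that $\phi_k=A^*u_k$ and $v_k=\|u_k\|^2$. Let $\Lambda_0$ be a countable family of filters with $0<v(\lambda)<\infty$ and*

$$\sum_{\lambda\in\Lambda_0}(e+v(\lambda))^{-p}<\infty\quad\text{for some }p\ge1.$$

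*Let $\Lambda=\{x\lambda:0\le x\le1,\ \lambda\in\Lambda_0\}$. Inequality (3.2), with $\inf_{\lambda\in\Lambda}R_\varepsilon(\lambda,f)$ in place of $R_\varepsilon(f)$, can be achieved for every $C>1$ if and only if $\kappa(\lambda)\to0$ as $v(\lambda)\to\infty$ in $\Lambda_0$.*

## 4. Minimax Adaptation and Noisy Operators

We use the standard splitting of a Gaussian observation [20]. If $\xi'$ is an independent white noise and $\alpha>0$, then

$$Y'=Y+\varepsilon\sqrt\alpha\,\xi',\qquad Y''=Y-\varepsilon\xi'/\sqrt\alpha \tag{4.1}$$

are independent observations of the form (1.1). Their squared noise levels are $(1+\alpha)\varepsilon^2$ and $(1+1/\alpha)\varepsilon^2$.

**4.1. Minimax adaptation.** In a non-diagonal problem, filters need not attain the minimax constant. The condition $\kappa=0$ nevertheless gives exact adaptation to the true minimax risk $r_\varepsilon(\Theta)=\inf_{\hat f}\sup_{f\in\Theta}\mathbb E_f\|\hat f-f\|^2$.

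**Corollary 1.** *Let $\kappa=0$, and let $\Theta_1,\dots,\Theta_m$ be bounded convex sets containing $0$. Assume that for every $\alpha>0$ there are integers $n_i=n_i(\varepsilon)\to\infty$ with*

$$\sup_{f\in\Theta_i}\|P_{n_i}^\perp f\|^2\le\alpha\,r_\varepsilon(\Theta_i),\qquad\varepsilon^2V_{n_i}=O(r_\varepsilon(\Theta_i)).$$

*Then a single estimator has maximal risk $(1+o(1))r_\varepsilon(\Theta_i)$ on every $\Theta_i$.*

*Proof.* By scaling, the minimax risk based on $Y'$ is at most $(1+\alpha)r_\varepsilon(\Theta_i)$. Take nearly minimax estimators based on $Y'$ and project them onto $H_{n_i}$. This adds at most $\alpha r_\varepsilon(\Theta_i)$ to the risk.

Select one of them using $Y''$ and Lemma 5, with $w_i=V_{n_i}$, $p=1$ and $\gamma=\max_i\kappa_{n_i}^{1/4}\to0$. The selection costs $o(r_\varepsilon(\Theta_i))$. Finally let $\alpha\to0$ sufficiently slowly. □

**4.2. Noise in the operator.** Let $(\psi_k)$ be an orthonormal basis of $K$, let $\Pi_N$ project onto its first $N$ elements, and put $A_N=\Pi_NAP_N$. As in [13, 16, 18], suppose that we only observe the matrix $X=A+\sigma\eta$. The entries of $\eta$ are i.i.d. standard Gaussian and independent of $\xi$. Assume that we know $r\ge\|f\|$, an integer $N$ and a bound

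$$\Delta\ge\|A-A_N\|+5\sigma\sqrt N.$$

Split $\Pi_NXP_N$, as in (4.1) with $\alpha=1$, into independent matrices $X'$ and $X''$. Compute $\tau_n$ with $X'$ in place of $A$, allowing the value $+\infty$. Let $M$ be the largest $n\le N$ with $\Delta^2\tau_n\le1$, where $\max\emptyset=0$. Build $W$ and $\mathcal S$ from $X'$ on the indices $k\le M$, with all later coordinates set to zero.

If $M\ge1$ and $\|P_M(I-WX'')\|\le3\delta$, solve

$$g=\mathcal S\big(g+W(Y-X''g)\big).$$

Otherwise put $g=0$. Let $f^\star$ be the projection of $g$ onto the ball of radius $r$.

**Theorem 3.** *Let $V$ be admissible for $A$, with $\kappa=0$, and assume $2\sigma^2r^2\le\delta\varepsilon^2$. Let $M_0$ be the largest $n\le N$ with $\Delta^2\tau_n(\delta^5/3)\le\delta$, computed for $A$. Then, for $\|f\|\le r$,*

$$\mathbb E_f\|f^\star-f\|^2\le(1+c\delta)\inf_{\lambda\in\Lambda_{\rm mon},\ \lambda_{M_0+1}=0}R_\varepsilon(\lambda,f)+C_0\varepsilon^2+8r^2e^{-N/2},$$

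*where $C_0$ depends only on $A$, the basis, $V$ and $\delta$.*

For example, let $\beta>0$ and suppose that

$$V_n\asymp n^{2\beta+1},\qquad\tau_n(\rho)=O(n^{2\beta})\ \text{for each }\rho,\qquad\|A-A_N\|=O(N^{-\beta}),\qquad\sigma=o(\varepsilon).$$

Take $N=\lceil\varepsilon^{-2/(2\beta+1)}\rceil$ and $\Delta\asymp N^{-\beta}$. Then $\varepsilon^2V_{M_0}\asymp1$. Since $R_\varepsilon(f)\to0$, a nearly optimal filter has $\lambda_{M_0}\to0$, and truncating it at $M_0$ costs a factor $1+o(1)$. Thus (3.4) holds with $C=1+c\delta$ for every $f\in H_\infty$ with $\|f\|\le r$. No near-diagonality, Galerkin stability, smoothness of $f$ or logarithmic gap between $\sigma$ and $\varepsilon$ is needed.

**4.3. Conclusion.** For a known operator, Theorem 1 settles the question raised in [18]. Two limitations remain. When $0<\kappa<1$, we determine $C^\star$ only up to an absolute factor. For a noisy operator we prove only sufficiency and, unlike [18], we use a known bound on $\|A-A_N\|$.

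## 5. Examples

In Sections 5.1–5.3, $v_k=\|u_k\|^2$ and $\Sigma_n=(\langle u_k,u_l\rangle)_{k,l\le n}$. Since $\|P_nh\|^2\le\min(\|h\|^2,\|\Sigma_n\|\,\|Ah\|^2)$, we have

$$\kappa_n\le\frac{\|\Sigma_n\|}{\|\Sigma_n\|+T_n}, \tag{5.1}$$

with equality if $H_n$ is invariant under $A^*A$.

**5.1. The SVD case.** Here (1.3) is possible if and only if $\max_{k\le n}v_k=o(V_n/\log V_n)$. For $v_k=\exp(k^a)$, we find $\kappa=0$ if $a<1/2$, $\kappa=1/3$ if $a=1/2$, and $\kappa=1$ if $a>1/2$. All three cases of Theorem 1 therefore occur.

**5.2. Polynomial variances.** Let $v_k\sim k^{2\beta}$ with $\beta>0$. By (5.1), the condition $\|\Sigma_n\|=o(n^{2\beta+1}/\log n)$ suffices. A diagonal matrix has $\|\Sigma_n\|\asymp n^{2\beta}$, so near-diagonality is far from necessary.

Some condition is needed, however. Let $\Sigma$ be block diagonal, with $\Sigma_{11}=1$ and

$$\Sigma_{kl}=k^{2\beta}\mathbf 1_{\{k=l\}}+\chi_m2^{2m\beta}/m,\qquad2^{m-1}<k,l\le2^m,$$

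where $0\le\chi_m=o(m)$. Let $A^{-1}$ be its lower triangular Cholesky factor. Then $A$ is compact, $v_k\sim k^{2\beta}$, and the projection error operators of [18] vanish. Equality holds in (5.1) at $n=2^m$. Hence $\kappa=0$ if $\chi_m\to0$, and $\kappa=1$ if $\chi_m\to\infty$. In the second case no oracle inequality holds, although the correlations tend to zero.

**5.3. Gaussian deconvolution.** Let $A$ be convolution with the $\mathcal N(0,a)$ density on $L^2(\mathbb R)$, where $0<a<1$, and let $(\phi_k)$ be the Hermite functions. They are eigenfunctions of the Fourier transform, so $v_k=\int\phi_k^2(\omega)e^{a\omega^2}d\omega$. Mehler's formula gives

$$\sum_{k\ge0}v_{k+1}z^k=\big[(1-z)(1-a-(1+a)z)\big]^{-1/2}.$$

Thus $v_k\asymp k^{-1/2}q^k$ with $q=(1+a)/(1-a)$, and $\|\Sigma_n\|\asymp V_n$. The diagonal problem with these variances has $\kappa=1$. Here, in contrast, $\kappa=0$.

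To see this, choose $1<s<(\log q)/(2a)$. Multiplication by $\omega$ maps $H_n$ into $H_{n+1}$ with norm at most $\sqrt{2n}$. For a unit vector $g\in H_n$, Markov's inequality with the moment of order $2m$ gives

$$\langle E_{T_n}g,g\rangle\le\frac{e^{2asn}}{T_n}+\int_{\omega^2>2sn}|\hat g|^2\le\frac{e^{2asn}}{T_n}+\Big(\frac{1+m/n}{s}\Big)^m.$$

Take $m=\lfloor\sqrt n\rfloor$. Both terms tend to zero. So correlation can also help, and conditions on $\|\Sigma_n\|/V_n$ cannot characterize (1.3).

**5.4. Fractional integration.** On $L^2(0,1)$, let

$$Af(x)=\frac1{\Gamma(\beta)}\int_0^x(x-t)^{\beta-1}f(t)\,dt,\qquad\beta>0.$$

This operator was studied with a spline basis in [6, 18]. We take $\phi_1=1$ and $\phi_k=\sqrt2\cos\pi(k-1)x$ for $k\ge2$. For $\beta>1/2$, no $\phi_k$ lies in the range of $A^*$, whose elements vanish at $1$. Nevertheless, for every $\beta>0$, the weights $v_k=(\pi k)^{2\beta}$ are admissible and $\kappa=0$. The oracle risk of the corresponding diagonal model is therefore attainable.

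Write $|G|_\beta=\||\omega|^\beta\hat G\|_{L^2(\mathbb R)}$. If $G\in C_c^\infty(\mathbb R)$ vanishes on $[1,\infty)$, its right-sided fractional derivative $u$ satisfies $A^*u=G$ on $(0,1)$ and $\|u\|\le|G|_\beta$; see [22]. Let $0\le\chi_s\le1$ be smooth, equal to $1$ on $[0,1-s]$ and supported in $(-s,1)$, with $j$-th derivative $O(s^{-j})$. Since

$$\langle E_tg,g\rangle=\min_u\{t^{-1}\|u\|^2+\|g-A^*u\|^2\},$$

every cosine polynomial $g$ satisfies

$$\langle E_tg,g\rangle\le t^{-1}|\chi_sg|_\beta^2+\int_{1-s}^1g^2. \tag{5.2}$$

For a unit vector $g\in H_n$, take $s=\rho/(4n)$. The integral is at most $\rho/2$. Leibniz's rule and interpolation give $|\chi_sg|_\beta=O(n^\beta)$. Hence $\tau_n(\rho)=O(n^{2\beta})$, and $\kappa=0$.

For admissibility, take $s=\sqrt{\log n}/n$ and $\mu=\pi(k-1)$. The function $\widehat{\chi_s\phi_k}$ is a combination of the translates $\hat\chi_s(\cdot\mp\mu)$. For each $\alpha>0$,

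$$\big||\omega|^\beta-\mu^\beta\big|\le\alpha\mu^\beta+C_\alpha|\omega\mp\mu|^\beta.$$

Also $\|\chi_s\phi_k\|^2_{L^2(\mathbb R)}\le1+2s$ and $|\chi_s|_\beta=O(s^{-\beta})=o(n^\beta)$. Therefore $|\chi_s\phi_k|_\beta\le(\pi k)^\beta+o(n^\beta)$, uniformly in $k\le n$. As $sT_n=o(n^{2\beta})$, summing (5.2) over $g=\phi_1,\dots,\phi_n$ proves (3.1).

## 6. Technical Lemmas

We record two elementary facts. For $\lambda\in\Lambda_{\rm mon}$, let $k(x)=\#\{k:\lambda_k^2>x\}$. Then

$$\sum_kv_k\lambda_k^2=\int_0^1V_{k(x)}\,dx,\qquad R_\varepsilon(f)\ge\tfrac14\min_{n\ge0}\big(\|P_n^\perp f\|^2+\varepsilon^2V_n\big). \tag{6.1}$$

For the inequality, take $n=k(1/4)$. We also use Gaussian concentration: if $\zeta\sim\mathcal N(0,\Sigma)$, then

$$P\big(\|\zeta\|>\sqrt{\operatorname{tr}\Sigma}+x\big)\le\exp\big(-x^2/(2\|\Sigma\|)\big). \tag{6.2}$$

**Lemma 1.** *For all $j$, $h\in H$ and $y\in K$,*

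$$\|\bar P_jh-W_jy\|^2\le\delta^2\big(\|h\|^2+t_j\|y-Ah\|^2\big). \tag{6.3}$$

*Moreover,*

$$\|\bar P_j-W_jA\|\le\delta,\quad\|W_j\|^2\le\delta^2t_j,\quad\|Q_jW\|^2\le2\delta^5t_j,\quad\|W_j\|_2^2\le(1+\delta)^2b_j.$$

*Proof.* We prove (6.3) by induction. Fix $y$, write $E=E_{t_j}$ and $P=\bar P_{j-1}$, and consider

$$q(h)=\delta^2\big(\|h\|^2+t_j\|y-Ah\|^2\big)-\|Ph-W_{j-1}y\|^2.$$

This function is non-negative. For $j=1$ that is clear, and for $j>1$ it follows from the induction hypothesis and $t_j\ge t_{j-1}$.

By (2.1), $\bar P_j\le\delta^5E^{-1}$. The quadratic part of $q$ therefore satisfies

$$\delta^2E^{-1}-P\ge Q_j+(\delta^2-\delta^5)E^{-1}.$$

Hence $q$ has a unique minimizer $h^*$, and $q(h)\ge\|Q_j(h-h^*)\|^2$.

Put $w=Ph^*-W_{j-1}y$. The first-order condition reads $h^*=B_jy+\delta^{-2}Ew$. Applying $P$ gives

$$\delta^{-2}w=(\delta^2I-PEP)^{-1}(PB_j-W_{j-1})y.$$

Applying $Q_j$ and comparing with (2.3) gives $Q_jh^*=Q_jW_jy$. The inequality $q(h)\ge\|Q_j(h-W_jy)\|^2$ is exactly (6.3).

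Taking $y=Ah$, and then $h=0$, yields the first two norm bounds. Next, (2.1) gives

$$\|L_j\|\le\frac{\delta^5}{\delta^2-\delta^5}\le2\delta^3,\qquad\|\bar P_jB_j\|^2\le\delta^5t_j,\qquad\|\bar P_jB_j\|_2^2\le b_j.$$

Thus $\|Q_jW\|\le(\delta^{5/2}+4\delta^4)\sqrt{t_j}$, which is the third bound.

For the last bound, write $W_j=\sum_{i\le j}Q_iB_i+\sum_{i\le j}Z_i$, where $Z_i=L_i(\bar P_{i-1}B_i-W_{i-1})$. Since $tE_t$ increases with $t$,

$$\Big\|\sum_{i\le j}Q_iB_i\Big\|_2^2\le\sum_{i\le j}\operatorname{tr}(Q_i\,t_jE_{t_j}Q_i)\le b_j.$$

By induction, $\|Z_i\|_2\le6\delta^3\sqrt{b_i}$ for $i\le j$. The $Z_i$ have orthogonal ranges, and $\sum_{i\le j}b_i\le2b_j/\delta$. Hence $\|\sum_{i\le j}Z_i\|_2^2\le72\delta^5b_j\le\delta^2b_j$. □

**Lemma 2.** *Let $x\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, and put $s=\operatorname{tr}\Sigma$ and $m=\|\mu\|^2$. Suppose that*

$$s+\delta a\le z\le\min(a,s+2\delta a),\qquad\|\Sigma\|\le\omega\le5\delta^3a,$$

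*with $a,\omega>0$. Then the map $S(x)=\dfrac{(\|x\|^2-z)_+}{(\|x\|^2-z)_++a}\,x$ is $2$-Lipschitz, and*

$$\mathbb E\|S(x)-\mu\|^2\le(1+c\delta)\frac{am}{a+m}+4\omega\exp\Big(-\frac{\delta^2a}{32\omega}\Big).$$

*Proof.* Put $q=\|x\|^2$ and $\psi(q)=a/((q-z)_++a)$, so that $S(x)=(1-\psi)x$. Since $z\le a$, we have $0\le-q\psi'\le\psi\mathbf 1_{\{q>z\}}$. The Jacobian of $S$ has eigenvalues $1-\psi$ and $1-\psi-2q\psi'$, both in $[0,2]$.

Stein's identity [24] gives

$$\mathbb E\|S(x)-\mu\|^2=\mathbb E\big[\Phi-4\psi'\langle\Sigma x,x\rangle\big]\le\mathbb E\Phi+4\omega P(q>z),$$

where $\Phi=s(1-\psi)^2+\psi^2(q-s)$.

Let $\varrho(u)=au/(a+u)$ and $p=z-s$. Considering separately $q\le z$ and $q>z$, and using $s\le a$, we get $\Phi\le\bar\varrho(q-s)$, where

$$\bar\varrho(u)=\min(u,p)+\varrho((u-p)_+).$$

This function is concave on $\mathbb R$, and $\bar\varrho'\le(1+2\delta)^2\varrho'$ on $[0,\infty)$. Since $\mathbb E(q-s)=m$, Jensen's inequality gives $\mathbb E\Phi\le(1+2\delta)^2\varrho(m)$.

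If $m>\delta^2a/16$, then $\varrho(m)\ge\delta^2a/17$, so $4\omega\le c\delta\varrho(m)$. Otherwise, since $\sqrt z-\sqrt s\ge\delta\sqrt a/2$, the event $q>z$ implies $\|x-\mu\|>\sqrt s+\delta\sqrt a/4$. We conclude by (6.2). □

**Lemma 3.** *Carry out the construction of Section 2 on the indices $k\le M$, where $M\le\infty$. If $\varepsilon^2\le\bar\varepsilon^2\le(1+\delta)\varepsilon^2$, then*

$$\mathbb E\|\mathcal S(f+\bar\varepsilon W\xi)-f\|^2\le(1+c\delta)\inf R^\nu_\varepsilon(\lambda,f)+\varepsilon^2/2,$$

*where the infimum is over the filters $\lambda\in\Lambda_{\rm mon}$ supported on $k\le M$. Injectivity is needed only to ensure that $\tau_k<\infty$ for these $k$.*

*Proof.* From $t_j\ell(t_j)\le b_j$ and $\ell(b_j)\le\ell(t_j)+\log(b_j/t_j)$ we obtain $t_j\ell(b_j)\le2b_j$. By Lemma 1, the noise covariance in block $j$ therefore has norm at most

$$\omega_j=5\delta^5\varepsilon^2b_j/\ell(b_j)\le5\delta^3a_j/\ell(b_j).$$

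Its trace lies in $[s_j,(1+\delta)s_j]$. Lemma 2 thus applies with $(a,z,\omega)=(a_j,z_j,\omega_j)$. The remainders add up to at most

$$20\delta^5\varepsilon^2\sum_jb_j(e+b_j)^{-2}\le60\delta^4\varepsilon^2\le\varepsilon^2/2.$$

Given $\lambda$, let $\bar\lambda_j=\lambda_{\min I_j}$ and $m_j=\|Q_jf\|^2$. Then

$$\frac{a_jm_j}{a_j+m_j}\le(1-\bar\lambda_j)^2m_j+\bar\lambda_j^2a_j.$$

The first terms on the right, together with the energy of $f$ beyond $M$, add up to at most the squared bias of $\lambda$.

For the second terms, Lemma 1 gives, for every $k\in I_j$,

$$\sum_{i\le j}a_i\le\frac{(1+\delta)^2+2\delta}{1-2\delta}\,\varepsilon^2b_j\le(1+c\delta)\varepsilon^2\nu_k.$$

Consequently,

$$\sum_j\bar\lambda_j^2a_j=\int_0^1\sum_{j:\,\min I_j\le k(x)}a_j\,dx\le(1+c\delta)\varepsilon^2\int_0^1\nu_{k(x)}\,dx.$$

Now apply (6.1). □

The next lemma rests on the constrained risk argument of Brown and Low [5].

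**Lemma 4.** *Let $\Lambda$ be a family of filters closed under multiplication by $[0,1]$. Suppose that $v(\lambda)\to\infty$ and $\kappa(\lambda)\to\bar\kappa>0$ along a sequence in $\Lambda$. If, for $\varepsilon=1$, an estimator satisfies*

$$\mathbb E_f\|\hat f-f\|^2\le C\inf_{\lambda\in\Lambda}R_1(\lambda,f)+C_0\quad\text{for all }f,$$

*then $C(1-\bar\kappa^2)\ge1$.*

*Proof.* Taking $f=0$ gives $\mathbb E_0\|\hat f\|^2\le C_0$. The Cauchy–Schwarz inequality, applied with the likelihood ratio, yields

$$\|\mathbb E_h\hat f\|^2\le C_0\exp(\|Ah\|^2). \tag{6.4}$$

Fix $0<\kappa'<\bar\kappa$ and $0<\vartheta<1$. Far enough along the sequence, there is a unit vector $g$ such that

$$a:=\|F_\lambda g\|^2\ge\kappa'(1+b),\qquad b:=T(\lambda)\|Ag\|^2>0.$$

Write $v=v(\lambda)$, and set $s=\vartheta v/b$ and $h=\sqrt s\,g$. Since $a\le1$, we have $s\ge\vartheta\kappa'v$. Also $\exp(\|Ah\|^2)=(e+v)^\vartheta=o(s)$. By (6.4), the risk at $h$ is at least $(1-o(1))s$.

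On the other hand, $\langle F_\lambda g,g\rangle\ge a$. With $x=sa/(sa+v)$, this gives

$$R_1(x\lambda,h)\le s-2xsa+x^2(sa+v)=s\Big(1-\frac{a^2}{a+b/\vartheta}\Big)\le s(1-\vartheta\kappa'^2).$$

Let $v\to\infty$, and then $\vartheta\to1$ and $\kappa'\to\bar\kappa$. □

The following selection rule uses pairwise comparisons, in the spirit of Birgé [3].

**Lemma 5.** *Let $P^{(i)}$ be countably many projections onto spans of subsets of $(\phi_k)$, and let $g_i$ be a fixed vector in the range of $P^{(i)}$. Let $w_i>0$, $p\ge1$ and $0<\gamma\le1/10$. Suppose that*

$$\Omega=\sum_i(e+w_i)^{-p}<\infty,\qquad\|P^{(i)}E_{w_i/\ell(w_i)}P^{(i)}\|\le\gamma^4\quad\text{for all }i.$$

*Then there is an index $\hat\jmath$, computed from (1.1), such that*

$$\mathbb E_f\|g_{\hat\jmath}-f\|^2\le(1+c\gamma)\inf_i\big(\|g_i-f\|^2+6p\gamma\varepsilon^2w_i\big)+c\gamma(1+\Omega^2)\varepsilon^2.$$

*Proof.* By scaling, take $\varepsilon=1$. Put $l_i=\|g_i-f\|^2$ and $q_i=6pw_i$. For a pair $i,j$, let

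$$t=t_{ij}=\max\Big(\frac{w_i}{\ell(w_i)},\frac{w_j}{\ell(w_j)}\Big),\qquad d=g_j-g_i,\qquad\bar g=\frac{g_i+g_j}2.$$

The projections commute, so $d$ is a sum of two orthogonal vectors, one in each range. Hence $\|E_t^{1/2}d\|\le\sqrt2\gamma^2\|d\|$.

Estimate $l_j-l_i=2\langle d,\bar g-f\rangle$ by $D_{ji}=2\langle A\bar g-Y,\,tAE_td\rangle$. The error equals

$$-2\langle E_td,\bar g-f\rangle-2\langle\xi,tAE_td\rangle.$$

By (2.1), there is a standard Gaussian variable $Z_{ij}$ such that

$$|D_{ji}-(l_j-l_i)|\le2\sqrt2\gamma^2\|d\|\big(\|\bar g-f\|+\sqrt t\,|Z_{ij}|\big)\le3\gamma^2(l_i+l_j+tZ_{ij}^2).$$

The last step uses $\|d\|^2+4\|\bar g-f\|^2=2(l_i+l_j)$.

Let $\mathcal Z=\sup_{i,j}(t_{ij}Z_{ij}^2-q_i-q_j)_+$. At most $\Omega(e+w_i)^p$ indices $j$ have $w_j\le w_i$, and $\mathbb E(Z_{ij}^2-x)_+\le2e^{-x/2}$. Therefore

$$\mathbb E\mathcal Z\le2\Omega\sum_i(e+w_i)^{1-2p}\le2\Omega^2.$$

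Put $\tilde D_{ji}=D_{ji}+\gamma(q_j-q_i)$ and $U_i=l_i+\gamma q_i+\gamma\mathcal Z$. Then

$$|\tilde D_{ji}-(U_j-U_i)|\le3\gamma(U_i+U_j).$$

Choose $\hat\jmath$ to minimize $\sup_i\tilde D_{ji}$ over $j$, to within $\gamma$. Let $j^*$ minimize $U_j$, with minimum $U_*$. Then $\sup_i\tilde D_{j^*i}\le6\gamma U_*$, while $\tilde D_{\hat\jmath j^*}\ge(1-3\gamma)U_{\hat\jmath}-(1+3\gamma)U_*$. Hence $(1-3\gamma)U_{\hat\jmath}\le(1+9\gamma)U_*+\gamma$. Take expectations. □

**Lemma 6.** *For $1\le C<\infty$, property (3.4) can be achieved if and only if $C\ge C^\star$.*

*Proof. Necessity.* Assume (3.4) and fix $C'>C$. Let $\mathcal F_m$ be the set of $f$ whose risk is at most $C'R_\varepsilon(f)$ for all $\varepsilon\le1/m$. The risk is lower semicontinuous in $f$, by Fatou's lemma applied to the likelihood ratio, and $R_\varepsilon$ is continuous. So $\mathcal F_m$ is closed.

The sets $\mathcal F_m$ and $H_n$ together cover $H$. By Baire's theorem, some $\mathcal F_m$ contains a ball, and we may take its centre $f_0$ in some $H_d$. Raising the first $d$ entries of a filter to $1$ shows that

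$$R_\varepsilon(f_0+\varepsilon h)\le\varepsilon^2(R_1(h)+V_d).$$

Given an observation $Z=Ah+\xi$, define $g_\varepsilon=\varepsilon^{-1}(\hat f_\varepsilon(Af_0+\varepsilon Z)-f_0)$. For each $h$ and all small $\varepsilon$,

$$\mathbb E_h\|g_\varepsilon-h\|^2\le C'(R_1(h)+V_d).$$

In particular, the sequence $(g_{1/i})$ is eventually bounded in $L^2(P_0;H)$. By weak compactness and Mazur's lemma, convex combinations of its tails converge $P_0$-almost surely to some $g$. The laws $P_h$ are all equivalent. Convexity and Fatou's lemma then show that $g$ satisfies the same bound for every $h$. Rescaling gives (3.2) with the constant $C'$.

*Sufficiency.* Let $\hat f^{(i)}$ satisfy (3.2) with constants $C+1/i$ and $C_i$. Split $Y$ by (4.1) with $\alpha=\varepsilon$.

Let $(e_k)$ be the Gram–Schmidt orthonormalization of $(A\phi_k)$, and put $\alpha_k=\langle Af,e_k\rangle$. Then $|\alpha_k|\le\|A\|\,\|P_{k-1}^\perp f\|$. If $f\in H_\infty$, injectivity implies that infinitely many $\alpha_k$ are non-zero. Among the $k$ with $\max(k,V_k)\le1/\varepsilon$, define

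$$d=\max\{k:|\alpha_k|\ge\varepsilon^{1/4}\},\qquad\hat d=\max\{k:|\langle Y'',e_k\rangle|\ge2\varepsilon^{1/4}\}.$$

As $\varepsilon\to0$, we have $d\to\infty$ and $\hat d\to\infty$ in probability. A union bound gives $P(\hat d>d)=o(\varepsilon)$. By (6.1), for small $\varepsilon$,

$$R_\varepsilon(f)\ge\tfrac14\min\big(\varepsilon^2V_d,\|P_{d-1}^\perp f\|^2\big)=\tfrac14\varepsilon^2V_d.$$

Let $\hat\imath$ be the largest $i\le\hat d$ with $C_i\le\sqrt{V_{\hat d}}$, or $1$ if there is none. Then $\hat\imath\to\infty$ in probability and $\mathbb EC_{\hat\imath}=o(V_d)$. Since $\hat\imath$ is independent of $Y'$, the estimator $\hat f^{(\hat\imath)}(Y')$ satisfies (3.4). □

## 7. Proofs of the Main Results

**7.1. Proof of Proposition 1.** By Lemma 1, $D$ is bounded with $\|D\|\le\delta$. Block by block,

$$WY+Dg=f+\varepsilon W\xi+D(g-f).$$

By Lemma 3, $\mathcal S(f+\varepsilon W\xi)\in H$ almost surely. By Lemma 2, the map $g\mapsto\mathcal S(WY+Dg)$ is then a $2\delta$-contraction of $H$. Its fixed point satisfies

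$$\|f^\star-f\|\le\|\mathcal S(f+\varepsilon W\xi)-f\|+2\delta\|f^\star-f\|.$$

Lemma 3 with $M=\infty$ completes the proof. □

**7.2. Proof of Theorem 1.** In view of Lemma 6, it remains to prove (3.3). The lower bound is Lemma 4, applied to the filters $\lambda_k=\mathbf 1_{\{k\le n\}}$. The upper bound has two parts.

*Small $\kappa$.* Suppose $\kappa<\delta^5$. For $n\ge n_0$ we have $\tau_n\le T_n$, so $\nu_n\le(1+\delta)V_n$ by (2.2) and (3.1). By (6.1),

$$R_\varepsilon^\nu(f)\le(1+\delta)R^V_\varepsilon(f)+\nu_{n_0}\varepsilon^2.$$

Proposition 1 gives $C^\star\le1+c\delta$. Thus $C^\star\le1+c\kappa^{1/5}$ whenever $\kappa<10^{-15}$.

*Any $\kappa<1$.* It suffices to show that $C^\star\le cL$, where $L=2/(1-\kappa)$. Take $\varepsilon=1$. Choose $n_0$ such that, for $n\ge n_0$, we have $\kappa_n\le1-1/L$ and $T_n\operatorname{tr}\Gamma_n(T_n)\le2V_n$. By (2.1),

$$J_n:=P_n^\perp+T_nA^*A\ge L^{-1}(I+T_nA^*A).$$

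Consider $g_n=T_nP_nJ_n^{-1}A^*Y$. Its bias is $-P_n^\perp f-P_nJ_n^{-1}P_n^\perp f$. Since $J_n^{-1}P_n^\perp J_n^{-1}\le J_n^{-1}\le LI$, the bias has norm at most $\beta_n=\sqrt{2L}\,\|P_n^\perp f\|$.

The stochastic part $\zeta_n$ of $g_n$ has covariance at most $T_nP_nJ_n^{-1}P_n\le LT_n\Gamma_n(T_n)$. This operator has trace at most $2LV_n$ and norm at most $LT_n$.

Let $\mathcal N$ consist of the largest elements of the non-empty sets $\{n\ge n_0:2^{i-1}<V_n\le2^i\}$, $i\in\mathbb Z$. Put $r_n=4\sqrt{LV_n}$ and $\mathcal Z=\sup_{n\in\mathcal N}(\|\zeta_n\|-r_n)_+$. By (6.2),

$$\mathbb E\mathcal Z^2\le\sum_{n\in\mathcal N}2LT_n(e+V_n)^{-2}\le cL.$$

Following Goldenshluger and Lepski [14], let $\hat n\in\mathcal N$ minimize $\hat\beta_n+2r_n$, where

$$\hat\beta_n=\sup_{m\in\mathcal N,\ m>n}(\|g_m-g_n\|-2r_m)_+.$$

For each $n\in\mathcal N$ we have $\hat\beta_n\le2\beta_n+2\mathcal Z$, and

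$$\|g_{\hat n}-g_n\|\le\hat\beta_{n\wedge\hat n}+2r_{n\vee\hat n}\le2(\hat\beta_n+2r_n).$$

Therefore $\|g_{\hat n}-f\|\le5(\beta_n+r_n+\mathcal Z)$.

For every $k\ge0$, some $n\in\mathcal N$ satisfies $n\ge k$ and $V_n\le2V_k+2V_{n_0}$. By (6.1), the risk of $g_{\hat n}$ is at most $cL(R_1(f)+V_{n_0}+1)$. □

**7.3. Proof of Theorem 2.** Necessity follows from Lemma 4.

For sufficiency, fix a small $\delta$ and split $Y$ by (4.1) with $\alpha=\delta$. For $\lambda\in\Lambda_0$, let $P^{(\lambda)}$ project onto the coordinates where $\lambda_k\ge\delta$. There are finitely many of these, because $v_k\ge\|A\|^{-2}$. As candidates take $0$ and the estimators

$$x\sum_{k:\,\lambda_k\ge\delta}\lambda_k\langle Y',u_k\rangle\phi_k,\qquad\lambda\in\Lambda_0,\quad x\in\{(1+\delta)^{-i}:i\ge0\}\cap[\delta,1].$$

Consider any filter $x_0\lambda\in\Lambda$. If $x_0<\delta$, the zero candidate has risk at most $(1-\delta)^{-2}R_\varepsilon(x_0\lambda,f)$. Otherwise, rounding $x_0$ up to the grid gives a candidate with risk at most $(1+c\delta)R_\varepsilon(x_0\lambda,f)$.

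Choose $\gamma$ so that $6p\gamma(1+1/\delta)\le\delta^3$. Give the candidates built from $\lambda$ the weight $w=v(\lambda)$, and give the zero candidate the weight $1$. Since $P^{(\lambda)}\le\delta^{-2}F_\lambda^2$,

$$\|P^{(\lambda)}E_{T(\lambda)}P^{(\lambda)}\|\le\delta^{-2}\kappa(\lambda)\le\gamma^4$$

for all but finitely many $\lambda$. For these exceptions, increase $w$ until the hypothesis of Lemma 5 holds. This is possible because $E_t\to0$ strongly.

Apply Lemma 5 to $Y''$, conditionally on $Y'$. For $x_0\ge\delta$, the penalty is at most $\delta\varepsilon^2v(x_0\lambda)+O(\varepsilon^2)$, uniformly in $\lambda$. Taking expectations gives (3.2) over $\Lambda$ with $C=1+c\delta$. □

**7.4. Proof of Theorem 3.** An $N\times N$ standard Gaussian matrix has norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$; see [11]. Hence the event

$$\mathcal B=\{\|X'-A\|\le\Delta,\ \|X''-A\|\le\Delta\}$$

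has probability at least $1-2e^{-N/2}$. Its complement contributes at most $8r^2e^{-N/2}$ to the risk.

We first compare the quantities built from $X'$, marked with a prime, with those built from $A$. Suppose $\|X'-A\|\le\Delta$, let $n\le M_0$, and put $t=\tau_n(\delta^5/3)$. Since $t\Delta^2\le\delta$,

$$t^{-1}I+A^*A\le(1+\delta)(2t^{-1}I+X'^*X').$$

Inverting gives $(t/2)\Gamma'_n(t/2)\le(1+\delta)\,t\,\Gamma_n(t)$. Thus $\tau_n'\le t/2$, which implies $M\ge M_0$. Moreover,

$$\nu_n'\le(1+\delta)\max\{t\operatorname{tr}\Gamma_n(t),\ t\ell(t)\}.$$

Because $\kappa=0$, we have $t\le T_n$ for large $n$. Therefore

$$\nu'_n\le(1+\delta)^2V_n+C_1,\qquad n\le M_0, \tag{7.1}$$

where $C_1$ depends only on $A$, the basis, $V$ and $\delta$.

If $M=0$, then $M_0=0$ and there is nothing more to prove. Otherwise, on $\mathcal B$, Lemma 1 gives $\|W\|\le\delta/\Delta$. Hence $\|P_M(I-WX'')\|\le3\delta$, and $g$ is the fixed point.

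Since $W=W\Pi_N$,

$$W(Y-X''f)=W\zeta+W\Pi_N(A-A_N)P_N^\perp f,\qquad\zeta=\varepsilon\Pi_N\xi-(X''-A_N)f.$$

The vector $\zeta$ is independent of $X'$. It is a white noise on the range of $\Pi_N$, with variance $\varepsilon^2+2\sigma^2\|P_Nf\|^2\in[\varepsilon^2,(1+\delta)\varepsilon^2]$.

The second term has norm at most $\delta\|P_N^\perp f\|$. As $\mathcal S$ takes values in $H_M\subset H_N$, this is at most $\delta\|\mathcal S(f+W\zeta)-f\|$. The Lipschitz property of $\mathcal S$ now yields, on $\mathcal B$,

$$(1-6\delta)\|g-f\|\le(1+2\delta)\|\mathcal S(f+W\zeta)-f\|.$$

Projection onto the ball does not increase the error. Apply Lemma 3 conditionally on $X'$, and conclude with (7.1) and (6.1). □
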